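# Hitting Time Geometry in Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Boock, Akgül, Çelikok and Kandemir write the expected hitting times of a fixed policy as linear readouts of feature displacements, assuming that the features evolve linearly. On $n$ states, their hypotheses require at least $n-1$ features to serve all goals. We remove the assumption on the dynamics and, at the price of a small error, reduce the dimension exponentially. For every irreducible chain, reversible or not, $O(\epsilon^{-2}\log^3 n)$ features recover each hitting time to within $\epsilon$ times the commute time of the same pair. This is optimal up to one factor of $\log n$ for $n^{-1/3}\le\epsilon\le 1/8$. A mean-square version has no dependence on $n$. For error relative to the one-way hitting time, a single readout can need dimension $n-2$. A minimum of several readouts, however, achieves a factor $1+\epsilon$ with total dimension polylogarithmic in $n$ and in the largest hitting time.

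## 1 Introduction

A state representation used for planning should tell how long it takes to travel from any state to any goal. It should distinguish the two directions of travel, remain accurate on short trips, and be much smaller than the state space. Boock et al. [1] propose representing the expected hitting time $V(x,g)$ as $\langle\phi(g)-\phi(x),\omega_g\rangle$. Their main theorem gives such a representation under linear closure of the features and an adjoint range condition. They also prove identifiability and an error bound under approximate closure. These results do not say whether a small representation exists. In fact, none satisfies their hypotheses for all goals (Proposition 2.2).

Other work on compressing travel times falls into three groups, summarized in Table 1.

*Commute-time methods* use the fact that $C(x,g)=V(x,g)+V(g,x)$ is a squared Euclidean distance [2, 3], which can be sketched by random projection [4, 5]. They apply to all chains but lose the direction of travel.

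*Reversible-chain methods* recover direction because $V(x,g)-V(g,x)$ is then a difference $f(g)-f(x)$. The closest result to ours is that of Velingker et al. [6]. For undirected graphs they obtain a displacement representation of dimension $O(\epsilon^{-2}\log n)$ with error $\epsilon T$, where $T$ is the largest hitting time.

*Spectral methods* truncate an exact expansion. Van Belle and Klimovsky [7] do this for arbitrary irreducible chains, with an error that depends on the omitted singular values.

**Table 1.** Representations serving all pairs of $n$ states.

| Result | Target | Chains | Total dimension | Error |
|---|---|---|---|---|
| [1, Thm. 2.2] | $V$ | linear closure | $\ge n-1$ | $0$ |
| [1, Thm. 3.3] | $V$ | approximate closure | $\ge n$ | depends on closure error |
| [5] | $C$ | all | $O(\epsilon^{-2}\log n)$ | $\epsilon C(x,g)$ |
| [6] | $V$ | reversible | $O(\epsilon^{-2}\log n)$ | $\epsilon T$ |
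| [7] | $V$ | all | chosen freely | depends on spectrum |
| **Theorem 2.3** | $V$ | all | $O(\epsilon^{-2}\log^3 n)$ | $\epsilon C(x,g)$ |
| **Theorem 2.4** (minimum of readouts) | $V$ | all | $O(\epsilon^{-2}\log^9 n\,\log 2T)$ | $\epsilon V(x,g)$ |

Our starting point is that the direction of travel is carried by a random linear order, namely the order in which the stationary chain last visited the states. Sketching this order together with the commute time gives the existence theorem (Theorem 2.3). A second structural fact is that the goals quickly reachable from one state are almost linearly ordered. This yields short lists of subgoals, and through them a multiplicative approximation of every hitting time (Theorem 2.4). Section 3 shows that the dimension in the first theorem is nearly optimal. It also shows that the second theorem needs both the minimum and the dependence on $T$.

## 2 Compressed Embeddings of Hitting Times

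### 2.1 Problem statement

Fix a controlled Markov process on $\mathcal X$, with $|\mathcal X|\ge2$, and a stationary policy. Let $P$ be the induced kernel, and set
$$\tau_g=\inf\{t\ge0:X_t=g\},\qquad V(x,g)=\mathbb E_x\tau_g,\qquad C(x,g)=V(x,g)+V(g,x).$$
Our only assumption is that $V(x,g)<\infty$ for all $x,g$, as is necessary for any all-pairs representation.

Under this assumption, every state is an atom of the law of some $X_t$ started from a fixed point. Hence $\mathcal X$ is countable, and the chain is irreducible and positive recurrent. Let $\mu$ be its stationary law. When $\mathcal X$ is finite, put $n=|\mathcal X|$ and $T=\max V$. The function $V$ obeys the triangle inequality, and $V(x,g)\ge1$ for $x\ne g$. All implied constants are absolute.

**Definition 2.1 (Displacement readout).** A *readout of dimension $d$* is a function
$$\widehat V(x,g)=\langle\phi(g)-\phi(x),\omega_g\rangle,\qquad \phi(x),\omega_g\in\mathbb R^d .$$

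### 2.2 The Methodology: Compression without Linear Closure

We first record the cost of exactness. Part (i) below is essentially the classical nonsingularity of the mean first passage matrix [8]. It shows that on finite spaces the displacement isomorphism of [1, Theorem 2.3] needs neither closure nor conditioning assumptions.

**Proposition 2.2 (Exact representations do not compress).**

(i) If $V(x,g)=\langle\phi(g)-\phi(x),\omega_g\rangle$ for all $x,g$ in some Hilbert space, then the vectors $\phi(x)-\phi(x_0)$, $x\ne x_0$, are linearly independent. For finite $\mathcal X$, such representations exist and their displacement spaces have dimension $n-1$. Any two are related by a unique linear isomorphism matching all displacements.

(ii) Let $\mathcal X$ be finite and $\phi:\mathcal X\to\mathbb R^d$. Suppose the unit-cost hypothesis of [1, Theorem 3.3] holds for every goal $g$: some $w_g\perp\phi(g)$ has $\langle\phi(x),w_g\rangle=1$ for all $x\ne g$. Then $d\ge n$.

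Once a small error is allowed, every chain compresses.

**Theorem 2.3 (Existence of compressed hitting time representations).**

(i) Let $\mathcal X$ be finite and $0<\epsilon\le1$. There is a readout of dimension
$$d=9\left\lceil 4\epsilon^{-2}(3+\ln n)^2\ln(2n^2)\right\rceil$$
such that
$$|\widehat V(x,g)-V(x,g)|\le\epsilon\,C(x,g)\qquad\text{for all }x,g.$$

(ii) Let $\mathcal X$ be finite or infinite, let $\nu$ be a probability measure on $\mathcal X$, and let $N\ge1$ be an integer. There is a readout of dimension $9N$ such that
$$\left(\sum_{x\ne g}\nu(x)\nu(g)\,\frac{|\widehat V(x,g)-V(x,g)|^2}{C(x,g)^2}\right)^{1/2}\le\frac{3+\ln(N+1)}{\sqrt N}.\tag{1}$$

These bounds involve no mixing time, spectral radius or stationary probability. The error is small compared with $V(x,g)$ unless the return trip is much longer than the outward one. The next theorem covers those pairs too.

**Theorem 2.4 (Relative accuracy in each direction).** Let $\mathcal X$ be finite and $0<\epsilon\le1$. There are $K=O(\log^3n\,\log 2T)$ readouts, each of dimension $O(\epsilon^{-2}\log^6n)$, such that for all $x,g$,
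$$V(x,g)\ \le\ \min_{k\le K}\,\langle\phi_k(g)-\phi_k(x),\omega_{k,g}\rangle\ \le\ (1+\epsilon)V(x,g).$$

The compression survives rounding to finite precision.

**Corollary 2.5 (Hitting time labels).** Each state can be given a label of $O(\epsilon^{-2}\log^9n\,\log^2(nT/\epsilon))$ bits so that the labels of $x$ and $g$ alone determine $V(x,g)$ within a factor $1\pm\epsilon$.

For comparison, exact labels that also report mean return times can require $\Omega(n\log n)$ bits [9].

### 2.3 The Construction: Recency Features and Shared Subgoals

The construction has four components. The first two give Theorem 2.3, and the last two deduce Theorem 2.4 from it. Proofs are in the appendices.

(i) **Direction from recency.** Let $(X_t)_{t\in\mathbb Z}$ be stationary, and let $A(x)=\min\{s\ge0:X_{-s}=x\}$ be the *age* of $x$. Almost surely the ages are finite and distinct. We have
$$V(x,g)=C(x,g)\,\mathbb P\bigl(A(x)<A(g)\bigr).\tag{2}$$
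This renewal identity is known. It appears in the analysis of move-to-front lists with Markov requests [10]; see also the particle-painting argument in [2].

(ii) **Random features.** We express $C$ through the increments of a Gaussian field, and the comparison of ages through a random Fourier mode. Their product is an unbiased estimate of the whole matrix $V$ and has rank at most nine. For one fixed order, the Fourier step corresponds to the known $O(\log^3n)$ bound on the approximate rank of the triangular matrix [11, 12].

(iii) **Anchored readouts.** For each state $p$, we apply Theorem 2.3 to auxiliary chains. This gives an upper estimate of $V(x,g)$ whose error is a small multiple of $V(x,p)+V(p,g)$. No return trip enters this error.

(iv) **Subgoal selection.** The states $x$ and $g$ must then agree on an anchor that is nearly on the way. The following result provides one.

**Proposition 2.6 (Shared subgoals).** Let $\mathcal X$ be finite, and put
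$$J=\lceil4\log_2(2n)\rceil,\qquad K=J^2\,(1+\lfloor\log_2n\rfloor)(1+\lceil\log_2T\rceil).$$
There are maps $a_k,b_k:\mathcal X\to\mathcal X$, $k\le K$, with the following property. For all $x\ne g$, there is a $k$ such that $a_k(x)=b_k(g)$ and this common value $p$ satisfies
$$V(x,p)+V(p,g)\le66J\,V(x,g).$$

This is an approximate two-hop cover in the sense of [13]. Its proof uses Cohen's least-element lists [14] and Landau's argument on scores in tournaments [15].

## 3 Theoretical Analysis

We now examine how far the two theorems could be improved, first in dimension and then in the form of the readout.

### 3.1 Dimension Analysis

**Theorem 3.1.** Consider the deterministic cycle $x\mapsto x+1$ on $\mathbb Z_n$.

(i) If $n^{-1/2}\le\epsilon\le1/8$, every readout with $|\widehat V-V|\le\epsilon C$ has dimension
$$d\ge\left(\frac{\ln(\epsilon^2n)}{72\,\epsilon}\right)^2.$$

(ii) If $n=2(d+1)$ and $\nu$ is uniform, the left side of (1) is at least $1/(4\sqrt{d+1})$ for every readout of dimension $d$.

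Thus the rate (1) is optimal up to one logarithm, and so is the dimension in Theorem 2.3(i) for $n^{-1/3}\le\epsilon\le1/8$. On the cycle, $C=T+1$ off the diagonal. The $O(\epsilon^{-2}\log n)$ bound of [6] therefore cannot extend to nonreversible chains.

### 3.2 Readout Analysis

**Theorem 3.2.** For each $n\ge2$ and $\kappa\ge1$, there is an $n$-state chain on which any single readout with $V\le\widehat V\le\kappa V$ has dimension at least $n-2$. There is also a chain with $T\le3\kappa^2n^2$ on which the dimension must be at least $\sqrt{n-1}-1$.

For fixed $\kappa>1$, Theorem 2.4 handles the second chain in total dimension $O(\log^{10}n)$. Taking a minimum is therefore an essential change to the linear architecture of [1]. The factor $\log T$ is also needed.

**Theorem 3.3.** For every sufficiently large $m$, there is a chain with $n=2m+1$ and $\log T=\Theta(m)$ with the following property. If the minimum of $K$ readouts of dimension $d$ lies between $V$ and $2V$, then $Kd=\Omega(\log T/\log\log T)$.

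## 4 Open Questions and Scientific Impact

A factor $\log n$ separates Theorems 2.3(i) and 3.1(i), and we have not optimized the exponents in Theorem 2.4. Our features depend on one fixed policy. We make no claim about optimal travel times when the policy changes with the goal. We also do not show that regression on offline data finds these features.

For representation design, the results show that the displacement model can approximate every irreducible finite chain in polylogarithmic dimension, provided error is measured against round trips. If short one-way trips in a strongly irreversible environment must also be accurate, a single linear readout can fail, and a minimum over polylogarithmically many readouts suffices.

## A Basic Concepts

**Readouts and rank.** A function $F$ on $\mathcal X^2$ has rank at most $d$ if $F(x,g)=\langle u(x),w(g)\rangle$ with vectors in $\mathbb R^d$. If $F$ also vanishes on the diagonal, it is a readout of dimension $d$: take $\phi=-u$ and $\omega_g=w(g)$.

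Conversely, a readout of dimension $d$ has rank at most $d+1$, and differences of its rows span a space of dimension at most $d$. Rank is subadditive, and it is submultiplicative under the entrywise product $\circ$.

**Bernstein's inequality** [16, Section 2.8]. Let $\zeta_1,\dots,\zeta_N$ be i.i.d. with $\mathbb E|\zeta_1|^q\le q!\,\beta^q/2$ for all integers $q\ge2$. Then
$$\mathbb P\left(\Bigl|\tfrac1N\textstyle\sum_i\zeta_i-\mathbb E\zeta_1\Bigr|\ge\epsilon\right)\le2\exp\left(-\frac{N\epsilon^2}{2\beta^2+2\beta\epsilon}\right).$$

**Warren's theorem** [17]. If $k\ge v$, then $k$ real polynomials of degree at most two in $v$ variables realize at most $(8ek/v)^v$ sign vectors in $\{-1,1\}^k$.

## B Auxiliary Lemmata

**Lemma B.1 (Recency).** Identity (2) holds.

*Proof.* Both sides vanish if $x=g$, so let $x\ne g$. Mark time $t$ if the last visit to $\{x,g\}$ at or before $t$ was to $x$. Time $0$ is marked exactly when $A(x)<A(g)$.

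After the first visit to $x$ at a nonnegative time, the trajectory splits into alternating passages from $x$ to $g$ and from $g$ to $x$. The marked times are those in passages of the first kind, including the initial time and excluding the final one. By the strong Markov property and the law of large numbers, their limiting frequency is $V(x,g)/C(x,g)$. By stationarity and bounded convergence, this equals the probability that time $0$ is marked. ∎

The next lemma is known for finite chains [2, 3]. We include a proof that covers countable ones.

**Lemma B.2 (Commute-time geometry).** If $c\ne0$ is finitely supported and $\sum_xc_x=0$, then $\sum_{x,g}c_xc_gV(x,g)<0$. Moreover, there is a centered Gaussian field $\xi$ on $\mathcal X$ with $\mathbb E(\xi(x)-\xi(g))^2=C(x,g)$.

*Proof.* Let $S$ be the support of $c$, let $\tau=\min\{t\ge1:X_t\in S\}$, and put $P_S(x,y)=\mathbb P_x(X_\tau=y)$. This is the chain watched on $S$. It is irreducible and has invariant measure $\mu|_S$. Hence $L=\operatorname{diag}(\mu|_S)(I-P_S)$ has zero row and column sums, and
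$$f^\top Lf=\tfrac12\sum_{x,y\in S}\mu(x)P_S(x,y)(f(x)-f(y))^2 .$$
The strong Markov property and Kac's return-time formula give, for $x,g\in S$,
$$V(x,g)+\frac{\mathbf 1\{x=g\}}{\mu(g)}=\mathbb E_x\tau+\sum_{y\in S}P_S(x,y)V(y,g).$$
Multiply by $c_g$ and sum over $g$. The function $f(x)=\sum_gV(x,g)c_g$ then satisfies $Lf=-c$. In particular $f$ is not constant, so $c^\top f=-f^\top Lf<0$.

Now let $\Gamma(x,y)=\frac12\bigl(C(x,x_0)+C(y,x_0)-C(x,y)\bigr)$. For finitely supported $a$, put $c=a-(\sum_xa_x)\delta_{x_0}$. Then $a^\top\Gamma a=-c^\top Vc\ge0$. A centered Gaussian field with covariance $\Gamma$ has the required increments. ∎

**Lemma B.3 (Comparison by one frequency).** For each integer $m\ge2$, there are a number $0<\Lambda_m\le2+\ln m$ and a random variable $\theta$ such that
$$\operatorname{sgn}(r)=\Lambda_m\,\mathbb E\sin(\theta r)\qquad\text{for all integers }|r|<m.$$

*Proof.* For $0<k<m$, the sum $\sum_{r=1}^{m-1}\sin(\pi kr/m)$ equals $\cot(\pi k/2m)$ if $k$ is odd and $0$ if $k$ is even. Inverting the discrete sine transform gives
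$$\operatorname{sgn}(r)=\frac2m\sum_{\substack{0<k<m\\ k\text{ odd}}}\cot\frac{\pi k}{2m}\,\sin\frac{\pi kr}{m}$$
for $0<r<m$, and hence for $|r|<m$ by oddness. The coefficients are positive. Since $\cot u\le1/u$, their sum $\Lambda_m$ is at most $\frac4\pi(1+\frac12\ln m)$. Take $\theta=\pi k/m$ with probability proportional to the $k$th coefficient. ∎

**Lemma B.4 (Nearby goals are almost ordered).** Let $\mathcal X$ be finite. The set $O_t(x)=\{g:V(x,g)\le t\}$ can be ordered so that $V(g,h)\le4t$ whenever $g$ precedes $h$.

*Proof.* For $g,h\in O_t(x)$, write $g\to h$ if $V(g,h)\le2t$. In particular $g\to g$. For $g\ne h$, the strong Markov property gives
$$t\ge V(x,h)\ge\mathbb P_x(\tau_g<\tau_h)\,V(g,h),$$
and likewise with $g,h$ exchanged. One of the two probabilities is at least $1/2$, so $g\to h$ or $h\to g$.

Order $O_t(x)$ by nonincreasing out-degree. Let $g$ precede $h$, and suppose no $y$ satisfies $g\to y\to h$. Then every out-neighbor of $g$ is an out-neighbor of $h$. Also $h\to h$, while $g\not\to h$. So $h$ has larger out-degree than $g$, a contradiction. Thus such a $y$ exists, and $V(g,h)\le4t$. ∎

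## C Main Results

### C.1 Proof of Proposition 2.2

(i) A linear dependence among the displacements gives a finitely supported $c\ne0$ with $\sum_xc_x=0$ and $\sum_xc_x\phi(x)=0$. Then $\sum_xc_xV(x,g)=0$ for every $g$, contradicting Lemma B.2.

For finite $\mathcal X$, the matrix $V$ has finite rank and zero diagonal, so it is a readout. In each exact representation, the vectors $\phi(x)-\phi(x_0)$, $x\ne x_0$, form a basis of the displacement space. Matching these bases gives the unique isomorphism.

(ii) The matrix $(\langle\phi(x),w_g\rangle)_{x,g}$ equals $\mathbf 1\mathbf 1^\top-I$, which has rank $n$. ∎

### C.2 Proof of Theorem 2.3

Let $r:\mathcal X\to\{0,\dots,m-1\}$ be a function of the random ages, specified below. Take $\xi$ from Lemma B.2 and $\theta$ from Lemma B.3, with $r,\xi,\theta$ independent. Define
$$Z(x,g)=\tfrac12\bigl(\xi(x)-\xi(g)\bigr)^2\Bigl[1+\Lambda_m\sin\bigl(\theta(r(g)-r(x))\bigr)\Bigr].$$
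As a function of $x$, this lies in the span of the nine products of one of $1,\xi(x),\xi(x)^2$ with one of $1,\cos(\theta r(x)),\sin(\theta r(x))$. Also $Z(g,g)=0$. The average $\widehat V$ of $N$ independent copies of $Z$ is therefore a readout of dimension $9N$.

Fix $x\ne g$, and put $\zeta=Z(x,g)/C(x,g)$ and $\beta=3+\ln m$. By independence,
$$\mathbb E\zeta=\mathbb P\bigl(r(x)<r(g)\bigr)+\tfrac12\mathbb P\bigl(r(x)=r(g)\bigr).\tag{3}$$
Moreover $|\zeta|\le\beta\gamma^2/2$, where $\gamma$ is standard normal. Hence
$$\mathbb E|\zeta|^q\le(\beta/2)^q(2q-1)!!\le q!\,\beta^q/2.\tag{4}$$

(i) Take $m=n$ and $r(x)=|\{y:A(y)<A(x)\}|$. By (2) and (3), $\mathbb E\zeta=V(x,g)/C(x,g)$. For $N=\lceil4\epsilon^{-2}\beta^2\ln(2n^2)\rceil$, Bernstein's inequality gives
$$\mathbb P\bigl(|\widehat V(x,g)-V(x,g)|\ge\epsilon C(x,g)\bigr)\le2e^{-N\epsilon^2/(4\beta^2)}\le n^{-2}.$$
There are fewer than $n^2$ pairs $x\ne g$, so some realization is accurate on all of them.

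(ii) Take $m=N+1$ and $r(x)=\lfloor NF(x)\rfloor$, where $F(x)=\nu\{y:A(y)<A(x)\}$. If $r(x)\ne r(g)$, then $r$ and $A$ order this pair in the same way. By (2) and (3),
$$\left|\mathbb E\zeta-\frac{V(x,g)}{C(x,g)}\right|^2\le\tfrac14\,\mathbb P\bigl(r(x)=r(g)\bigr).$$

Fix the ages and a state $g$, and consider $\{x:A(x)<A(g),\ r(x)=r(g)\}$. If this set is nonempty and $x'$ is its element of least age, its $\nu$-mass is at most $F(g)-F(x')<1/N$. Tied pairs $x\ne g$ therefore have $\nu\times\nu$-mass at most $2/N$. So the averaged squared bias is at most $1/(2N)$.

By (4), the variance of $\widehat V(x,g)/C(x,g)$ is at most $3\beta^2/(4N)$. The expected square of the left side of (1) is thus at most $(\frac12+\frac34\beta^2)/N\le\beta^2/N$. Some realization does at least as well. ∎

### C.3 Proof of Proposition 2.6

Fix a scale $t\in\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$. We first partition the goals into almost ordered classes so that each $O_t(x)$ meets few classes.

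**Nested families.** For $0\le j\le J$, put $I_j(g)=\{y:V(y,g)\le4tj\}$. These sets contain $g$ and increase with $j$. For each $x$, list $O_t(x)$ as $g_1,g_2,\dots$ according to Lemma B.4. For $0\le j<J$, put $U_{x,j,i}=\bigcup_{i'\le i}I_j(g_{i'})$. The triangle inequality gives
$$I_j(g_i)\subseteq U_{x,j,i}\subseteq I_{j+1}(g_i).\tag{5}$$
We now have $n(J+1)$ nested families: $(I_j(g))_j$ for each $g$, and $(U_{x,j,i})_i$ for each $(x,j)$.

**Priorities.** Give $\mathcal X$ a uniformly random priority order, and let $\min S$ denote the first element of $S$ in this order. Let $R$ be the number of distinct minima in one nested family.

Enumerate $\mathcal X$ so that each set of that family is an initial segment. Every minimum is then a record of the priorities along the enumeration. The record indicators are independent with means $1,\frac12,\dots,\frac1n$, so
$$\mathbb E2^R\le\prod_{i=1}^n(1+1/i)=n+1.$$
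The probability that some family has more than $J$ distinct minima is therefore at most $n(n+1)(J+1)2^{-J-1}$. This is less than one, because $n(n+1)\le2^{J/2}$ and $J+1\le2^{J/2}$. Fix priorities for which every family has at most $J$ distinct minima.

**Classes.** Among the $J+1$ nested sets $I_j(g)$, two consecutive ones have the same minimum. Choose $j(g)<J$ with
$$\min I_{j(g)}(g)=\min I_{j(g)+1}(g)=:c(g).$$
Partition $\mathcal X$ into classes according to the value of $(j(g),c(g))$.

If $g=g_i\in O_t(x)$, then (5) forces $c(g)=\min U_{x,j(g),i}$. For each of the $J$ values of $j(g)$, this leaves at most $J$ values of $c(g)$. Hence $O_t(x)$ meets at most $J^2$ classes.

The class with value $(j,c)$ lies in $O_{4tJ}(c)$. By Lemma B.4, we can number its elements $1,2,\dots$ so that the hitting time from any element to a later one is at most $16tJ$.

**The maps.** Use indices $k=(t,i,\ell)$ with $1\le i\le J^2$ and $0\le\ell\le\lfloor\log_2n\rfloor$.

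- Take the $i$th class meeting $O_t(x)$, and let $s$ be its first position that lies in $O_t(x)$. Let $a_k(x)$ be the element of this class at position $2^\ell\lceil s/2^\ell\rceil$.
- If $g$ has position $s'$ in its class, let $b_k(g)$ be the element of that class at position $2^\ell\lfloor s'/2^\ell\rfloor$.

Where the class or position does not exist, define the value arbitrarily.

Given $x\ne g$, choose the scale with $t/2<V(x,g)\le t$. The class of $g$ meets $O_t(x)$. Let $i$ be its index, so that $s\le s'$. Let $\ell$ be largest such that $[s,s']$ contains a multiple of $2^\ell$. This multiple is unique, since one of any two consecutive multiples is divisible by $2^{\ell+1}$. Thus $a_k(x)=b_k(g)=p$, where $p$ has its position in $[s,s']$. Consequently
$$V(x,p)+V(p,g)\le(t+16tJ)+16tJ\le33tJ\le66J\,V(x,g).\qquad∎$$

### C.4 Proof of Theorem 2.4

We first compress the probability of missing a goal, and then use it to build the anchored readouts.

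**Lemma C.1 (Miss probabilities).** Let $Q$ be a substochastic matrix on a nonempty set $Y$ with $|Y|<n$, whose chain is killed almost surely. Let $q(x,g)$ be the probability that the chain started at $x$ never visits $g$, so that $q(g,g)=0$. For $0<\eta\le1$, there is a matrix $\widehat q$ with zero diagonal and rank $O(\eta^{-2}\log^4n)$ such that $|\widehat q-q|\le\eta$ entrywise.

*Proof.* Add a state $o$ that receives the killed mass. From $o$, move to a uniform point of $Y$ with probability $1/M$, and otherwise stay. This chain is irreducible. Denote its hitting times by $V_M$, and put
$$h(g)=1-\frac1{|Y|}\sum_{x\in Y}q(x,g)\in[1/n,1].$$

For $x,g\in Y$, the expected number of sojourns at $o$ before reaching $g$ is $q(x,g)/h(g)$. Each has mean length $M$. The expected time spent in $Y$ before reaching $g$ is finite and independent of $M$. Therefore
$$V_M(x,g)/M\to q(x,g)/h(g)\qquad(M\to\infty).$$

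Apply Theorem 2.3(i) to this chain with accuracy $\eta/4$, and set $G(x,g)=h(g)\widehat V_M(x,g)/M$ on $Y^2$. Then $G$ has zero diagonal and rank $O(\eta^{-2}\log^3n)$, uniformly in $M$. Also
$$|G(x,g)-q(x,g)|\le\frac\eta4\left(1+\frac{h(g)}{h(x)}\right)+o(1).$$
Fix $M$ so large that this error is at most $\eta$ whenever $h(x)\ge h(g)/2$.

For integers $0\le j\le\log_2n$, let $Y_j=\{y:h(y)>2^{-j-1}\}$. Let $\alpha_j(x,y)$ be the probability that the $Q$-chain from $x$ visits $Y_j$ and does so first at $y$, with time zero included. If $2^{-j-1}<h(g)\le2^{-j}$, then $g\in Y_j$, and the strong Markov property gives
$$q(x,g)=1-\sum_{y\in Y_j}\alpha_j(x,y)+\sum_{y\in Y_j}\alpha_j(x,y)\,q(y,g).$$
Define $\widehat q(x,g)$ by replacing $q(y,g)$ with $G(y,g)$ on the right.

Every $y\in Y_j$ has $h(y)\ge h(g)/2$, so the error is at most $\eta$. Also $\widehat q(g,g)=G(g,g)=0$. Each of the at most $1+\log_2n$ groups of columns has rank at most $1+\operatorname{rank}G$. ∎

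**Lemma C.2 (Anchored readout).** For $p\in\mathcal X$ and $0<\eta\le1$, there is a matrix $F^p$ with zero diagonal and rank $O(\eta^{-2}\log^4n)$ such that, for all $x,g$,
$$V(x,g)\le F^p(x,g)\le V(x,g)+4\eta\bigl(V(x,p)+V(p,g)\bigr).$$

*Proof.* On $Y=\mathcal X\setminus\{p\}$, consider the killed kernel and its Doob transform,
$$Q_1(x,y)=P(x,y),\qquad Q_2(x,y)=P(x,y)\frac{V(y,p)}{V(x,p)}.$$
The row sums of $Q_2$ are $1-1/V(x,p)$, so both chains are killed almost surely. Let $q_1,q_2$ be their miss probabilities. The ratios in $Q_2$ telescope along a path. Summing over paths that stop on first reaching $g$ gives
$$1-q_2(x,g)=\bigl(1-q_1(x,g)\bigr)\frac{V(g,p)}{V(x,p)}.$$
With $\tau=\tau_g\wedge\tau_p$, the strong Markov property gives
$$V(x,p)=\mathbb E_x\tau+\bigl(1-q_1(x,g)\bigr)V(g,p),\qquad V(x,g)=\mathbb E_x\tau+q_1(x,g)V(p,g).$$
Hence $\mathbb E_x\tau=V(x,p)q_2(x,g)$, and for $x,g\in Y$,
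$$V(x,g)=V(x,p)\,q_2(x,g)+q_1(x,g)\,V(p,g).\tag{6}$$

Replace $q_1,q_2$ in (6) by their approximations from Lemma C.1, and use the exact values of $V$ in row $p$ and column $p$. The resulting matrix $\widetilde F$ has zero diagonal and rank $O(\eta^{-2}\log^4n)$. It satisfies $|\widetilde F-V|\le\eta S$, where $S(x,g)=V(x,p)+V(p,g)$ has rank at most two.

To make the error one-sided, apply Theorem 2.3(i) with accuracy $1/4$ to the chain of i.i.d. uniform states. Its off-diagonal hitting times all equal $n$. Multiplying that readout by $2/n$ gives a matrix $E$ of rank $O(\log^3n)$, with zero diagonal and all other entries in $[1,3]$. Take $F^p=\widetilde F+\eta\,S\circ E$. ∎

*Proof of Theorem 2.4.* Take $J,K,a_k,b_k$ from Proposition 2.6, and put $\eta=\epsilon/(264J)$. Factor the matrices of Lemma C.2 as $F^p(x,g)=\langle u^p(x),w^p(g)\rangle$ in a common dimension $d_0=O(\epsilon^{-2}\log^6n)$. Identify $\mathcal X$ with $\{1,\dots,n\}$ and set
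$$\widehat V_k(x,g)=\bigl\langle u^{a_k(x)}(x),\,w^{b_k(g)}(g)\bigr\rangle+\bigl(a_k(x)-b_k(g)\bigr)^2\bigl(M(x-g)^2+c_{k,g}\bigr).$$

If $a_k(g)\ne b_k(g)$, choose $c_{k,g}$ so that $\widehat V_k(g,g)=0$. Otherwise $\widehat V_k(g,g)=0$ already holds, and we put $c_{k,g}=0$. These choices do not depend on $M$. The second term lies in the span of the nine functions $x\mapsto a_k(x)^ix^j$ with $0\le i,j\le2$. So $\widehat V_k$ is a readout of dimension $d_0+9$.

Choose $M$ so large that $\widehat V_k(x,g)\ge V(x,g)$ whenever $x\ne g$ and $a_k(x)\ne b_k(g)$. If instead $a_k(x)=b_k(g)=p$, then $\widehat V_k(x,g)=F^p(x,g)\ge V(x,g)$. Thus every $\widehat V_k$ dominates $V$.

For $x\ne g$, the index supplied by Proposition 2.6 gives
$$\widehat V_k(x,g)\le(1+4\eta\cdot66J)\,V(x,g)=(1+\epsilon)V(x,g).\qquad∎$$

### C.5 Proof of Corollary 2.5

In the preceding proof, the entries of $F^p$ lie in $[0,2T]$. Among its rows, choose a basis of the row space that spans maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. We may therefore assume $\|u^p(x)\|_\infty\le1$ and $\|w^p(g)\|_\infty\le2T$.

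Round all coordinates toward zero to multiples of $\delta$, the largest power of two not exceeding $\epsilon/(3Td_0)$. Each inner product changes by at most $\epsilon$.

The label of $x$ stores $x$ and, for each $k$, the states $a_k(x),b_k(x)$ and the rounded vectors $u^{a_k(x)}(x),w^{b_k(x)}(x)$. This takes $O(Kd_0\log(nT/\epsilon))$ bits.

The decoder returns $0$ if $x=g$. Otherwise it returns the least inner product over the indices with $a_k(x)=b_k(g)$. Since $V(x,g)\ge1$, the answer is within a factor $1\pm2\epsilon$. Replace $\epsilon$ by $\epsilon/2$. ∎

### C.6 Proof of Theorem 3.1

Here $V(x,g)=(g-x)\bmod n$, and $C=n$ off the diagonal.

(i) We test against a truncated Hilbert matrix, the standard witness for triangular matrices. Let $s=\lfloor\epsilon^2n\rfloor\ge1$ and
$$B(x,g)=\frac{\widehat V(x+s,g)-\widehat V(x,g)}n,\qquad B_0(x,g)=\mathbf 1\{(g-x)\bmod n<s\}-\frac sn .$$
Then $\operatorname{rank}B\le d$ and $|B-B_0|\le2\epsilon$ entrywise. Hence $\|B\|_F\le\sqrt{ns}+2\epsilon n\le3\epsilon n$.

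Let $W$ be the circulant with $W(x,x+j)=1/(2j+1)$ for $-s\le j<s$ and zeros elsewhere. Put
$$\Sigma=\sum_{j=0}^{s-1}\frac1{2j+1}\ge\tfrac12\ln(2s+1)\ge\tfrac12\ln(\epsilon^2n).$$
Each row of $W$ has sum zero and absolute sum $2\Sigma$. Thus $\langle W,B_0\rangle=n\Sigma$, and
$$\langle W,B\rangle\ge(1-4\epsilon)n\Sigma\ge n\Sigma/2.$$

The singular values of $W$ have the form $2\bigl|\sum_{j=0}^{s-1}\sin((2j+1)u)/(2j+1)\bigr|$. By symmetry it suffices to bound this for $0<u\le\pi/2$. Terms with $2j+1\le1/u$ contribute at most $1$ to the sum. The partial sums of $\sin((2j+1)u)$ lie in $[0,1/\sin u]$, so by Abel summation the other terms contribute at most $u/\sin u\le\pi/2$. Hence $\|W\|_{\rm op}\le6$.

Duality between the operator and nuclear norms now gives
$$n\Sigma/2\le6\sqrt d\,\|B\|_F\le18\,\epsilon n\sqrt d,$$
which implies the stated bound.

(ii) The circulant $V/n$ has eigenvalues $(n-1)/2$ and $(e^{2\pi ik/n}-1)^{-1}$ for $0<k<n$. All its singular values are therefore at least $1/2$. Since $\operatorname{rank}\widehat V\le d+1=n/2$, the Eckart–Young theorem gives $\|(\widehat V-V)/n\|_F\ge\frac12\sqrt{d+1}$. The left side of (1) is this norm divided by $n$. ∎

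### C.7 Proof of Theorem 3.2

Let the chain move deterministically along $1\to2\to\dots\to n$. From $n$ it moves to $1$ with probability $1/M$ and otherwise stays, where $M\ge n$. Then $V(x,g)\le n$ for $x\le g$, and $M\le V(x,g)\le M+n$ for $x>g$.

The matrix $G_{ij}=\widehat V(i+1,j)/M$, $1\le i,j<n$, has rank at most $d+1$. Its entries lie in $[1,2\kappa]$ on and below the diagonal, and in $[0,\kappa n/M]$ above it. Every nonidentity permutation uses an entry above the diagonal, so
$$\det G\ge1-(n-1)!\,(2\kappa)^{n-2}\kappa n/M.$$
For $M$ large in terms of $n$ and $\kappa$, this is positive. Then $d+1\ge n-1$.

For $M=2\kappa^2n^2$, we have $T\le3\kappa^2n^2$. The matrix $G\circ G^\top$ has diagonal entries at least $1$ and other entries in $[0,1/n]$. It is strictly diagonally dominant, so $(d+1)^2\ge n-1$. ∎

### C.8 Proof of Theorem 3.3

Put $M=10(m+1)20^m$. For $\sigma\in\{0,1\}^{m\times m}$, define a chain on $x_1,\dots,x_m,g_1,\dots,g_{m+1}$, and write $o=g_{m+1}$.

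- From $x_i$, jump to $g_{l+1}$ with probability $\sigma_{il}20^{-l}$ for $1\le l\le m$, and otherwise to $g_1$.
- From $g_l$ with $l\le m$, move to $g_{l+1}$.
- From $o$, move to a uniform $x_i$ with probability $1/M$, and otherwise stay.

The chain is irreducible. A sojourn at $o$ together with the following excursion has mean length between $M$ and $2M$. It visits any given state with probability at least $1/(2m)$. Hence $\log T=\Theta(m)$.

For $j\le m$, the chain from $x_i$ reaches $o$ before $g_j$ with probability $q_{ij}=\sum_{l\ge j}\sigma_{il}20^{-l}\le1/19$. It reaches one of the two within $m+1$ steps. Therefore
$$M\le V(o,g_j)\le M+m+1+V(o,g_j)/19,$$
which gives $V(o,g_j)\le2M$. It follows that
$$\sigma_{ij}=1\ \Rightarrow\ V(x_i,g_j)\ge M20^{-j},$$
$$\sigma_{ij}=0\ \Rightarrow\ V(x_i,g_j)\le m+1+\tfrac2{19}M20^{-j}<\tfrac14M20^{-j}.$$

Suppose each of these chains admits $K$ readouts of dimension $d$, with $Kd\le D$, whose minimum lies between $V$ and $2V$. It suffices to show $D=\Omega(m/\log m)$, so we may assume $1\le D\le m/7$.

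For fixed $(K,d)$, consider the $Km^2$ expressions
$$\widehat V_k(x_i,g_j)-\lambda M20^{-j}.$$
They are polynomials of degree at most two in $\lambda$ and the coordinates of the readouts. The number of variables is $v=2nKd+1\le7mD\le Km^2$.

Given valid readouts for $\sigma$, choose $\lambda\in(1/2,1)$ so that none of the expressions vanishes. Then $\sigma_{ij}=1$ exactly when all $K$ expressions for $(i,j)$ are positive. So the sign vector determines $\sigma$.

There are at most $m^2$ choices of $(K,d)$, and $Km^2\le m^3$. Warren's theorem therefore gives
$$2^{m^2}\le m^2(8em^3)^{7mD}.$$
Hence $D=\Omega(m/\log m)=\Omega(\log T/\log\log T)$. ∎
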